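# The Limits of Order-Robust Algorithms for the Submodular Secretary Problem on Several Laminar Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the secretary problem with a monotone submodular valuation on the intersection of $k$ laminar matroids. Ma, Tang and Wang proved that their simulated greedy algorithm is $O(k^2)$-competitive. Their guarantee is *order-robust*: the elements outside the initial sample may be ordered by an adversary who knows the valuation, the sample and all random bits.

We show that no order-robust algorithm has a ratio better than $(e-o(1))k$, even for linear valuations and unit-capacity partition matroids. This is a factor $e$ above a ratio achievable in random order.

We complement the bound with two order-robust algorithms, which are not polynomial-time. The first is $(e+o(1))k$-competitive when the singleton values sum to at most $2^{o(k)}$ times the optimum. This class contains our hard instances, so the constant $e$ is exact for it. The second is $O(k)$-competitive for every monotone submodular valuation.

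We also determine the ratio of simulated greedy itself for a linear valuation on one laminar matroid, where the original bound is $9.6$. With the best sampling probability, it is $3+2\sqrt2$ in the worst order and $2+\sqrt3$ in random order.

## 1 Introduction

In a secretary problem, elements are revealed one at a time and each must be accepted or rejected on arrival. The accepted set has to be feasible, and its value is compared with that of the best feasible set. Most algorithms reject an initial sample and use it to judge the later elements.

Ma, Tang and Wang [13] gave such an algorithm for monotone submodular valuations. It accepts an element, when feasible, if that element would change the greedy solution of the sample. They proved a ratio of $1000k(k+1)/9$ for the intersection of $k$ laminar matroids, and $9.6$ for a linear valuation on one laminar matroid.

Their analysis discards every candidate that lies in an overfull constraint. The remaining candidates are accepted in every order, so randomness is needed only to obtain the sample. In this paper, we ask how far the ratios can be improved while keeping this property.

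More formally, the ground set $U$ and the constraints are known, and the valuation $f$ can be queried on elements already seen. The algorithm draws its random bits, chooses a number $m$, and observes a uniformly random $m$-subset without accepting from it. The other elements, which we call *late*, then arrive one by one. The algorithm is *order-robust with ratio $C$* if, for every $f$,
$$\mathbb E\Big[\min_{\text{orders of the late elements}} f(\mathrm{ALG})\Big]\ge \mathrm{OPT}/C .$$
Running time is unrestricted. We call $f$ *$\Delta$-bounded* if $\sum_{x\in U}f(\{x\})\le\Delta\cdot\mathrm{OPT}$.

**Our contributions.** Our main result is a lower bound of $(e-o(1))k$ for all order-robust algorithms (Theorem 5). It holds for $2$-bounded linear valuations on $k$ unit-capacity partition matroids.

Second, we show that the bound is tight. The ratio $(e+o(1))k$ is achievable for $2^{o(k)}$-bounded monotone submodular valuations on $k$ laminar matroids (Theorem 8). Without boundedness we obtain $O(k)$ (Theorem 11), so the optimal order-robust ratio is $\Theta(k)$.

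Third, we find the limits of simulated greedy. Its order-robust ratio is quadratic in $k$ (Proposition 12). For a linear valuation on one laminar matroid, we compute its ratio exactly (Theorem 13).

**Related work.** In random order, the optimal ratio for a linear valuation on one matroid is now known to be $e$ [1]; see [3] for submodular valuations. Marinkovic, Soto and Verdugo [14] obtain $k^{k/(k-1)}=(1+o(1))k$ for linear valuations on $k$ unit-capacity partition matroids. Theorem 5 shows that this guarantee cannot be made order-robust.

Order-oblivious algorithms were introduced by Azar, Kleinberg and Weinberg [4]. Feldman, Svensson and Zenklusen [7] combine such algorithms for several matroids, through a preprocessing step that loses a factor $4k^2$. In their definition the order may depend on the sample but not on other random bits. Our algorithms satisfy that definition. Our lower bound applies to it when the sample is the only randomness, and makes no claim about private coins.

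Our adversary is the *almighty* adversary of the prophet inequality literature [2, 6]. With known independent distributions and a linear valuation, the ratio $e(k+1)$ is achievable against it [6]. The closest lower bound we know is the $\Omega(k/\log k)$ bound of Fotakis, Platanos and Tolias [8] for prophet inequalities in a fixed order. Like [8] and Rubinstein and Singla [16], we use layers of equal total weight in which light elements block rare heavy ones.

**Structure.** Section 2 contains preliminaries, and Section 3 proves the lower bound. Sections 4 and 5 give the two algorithms. Section 6 treats simulated greedy, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Matroids

A laminar matroid is given by a laminar family of *constraints* $B$ with integer capacities $\mu(B)\ge1$. A set is *feasible* if it has at most $\mu(B)$ elements in each constraint $B$ of each of the $k$ families. After redundant constraints are removed, nested constraints of one family have distinct capacities. Hence **each element lies in at most $k$ constraints of any given capacity**.

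A set $A$ is *$\tau$-feasible* if $|A\cap B|\le\tau\mu(B)$ for all $B$.

### 2.2 Submodular functions

All valuations are monotone and submodular, with $f(\emptyset)=0$. We write $f_A(x)=f(A+x)-f(A)$. Let $A(q)$ contain each element of $A$ independently with probability $q$. We use the standard facts that $\mathbb E f(A(q))\ge qf(A)$, and that
$$f^\tau(A):=\mathbb E f(A(1/\tau))$$
is again monotone and submodular.

## 3 The lower bound

Fix a small $\delta>0$, and let $k$ be large in terms of $\delta$.

**Roadmap.** Each valuable element will conflict with up to $k$ much lighter *guards*, which look like valuable elements of lower layers. We show that the adversary reduces any algorithm to a fixed filter. Roughly, a filter that passes a fraction $a/k$ of each layer keeps a fraction $ae^{-a}/k\le 1/(ek)$ of the value.

The filter has two ways to escape this estimate. It may treat different layers differently, and it may prefer elements whose guards are unlikely to pass. Lemmas 1 and 4 rule these out.

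### 3.1 A simple averaging lemma

The proof below is a variant of a known argument that compares averages over many scales; see, e.g., [5].

**Lemma 1.** *There are an integer $L$ and a non-negative $L\times L$ matrix $P$, with row sums at most $1$ and $P(j,\ell)=0$ for $\ell\ge j$, such that every $a\in[0,k]^L$ satisfies*
$$\frac1L\sum_j a_j\,e^{-(Pa)_j}\le\frac1e+\delta .$$

*Proof.* Let $L=b^S$. For $0\le s\le S$, cut $[L]$ into consecutive $s$-blocks of length $b^s$. Let $a^s_j$ be the average of $a$ on the $s$-block of $j$.

For $s<S$, define $P_s$ as follows. Row $j$ is zero if the $s$-block of $j$ is the first one in its $(s+1)$-block. Otherwise it is the uniform distribution on the preceding $s$-block. Let $P$ be the average of $P_0,\dots,P_{S-1}$.

Since $P_sa$ is constant on $s$-blocks, we may replace $a_j$ by $a_j^s$ in $\sum_j a_je^{-(P_sa)_j}$. The zero rows form a fraction $1/b$ of all rows, and each contributes at most $k$. Any other row contributes at most $1/e+k|a^s_j-(P_sa)_j|$. Comparing both blocks with their common $(s+1)$-block gives
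$$\frac1L\sum_j a_je^{-(P_sa)_j}\le\frac1e+\frac kb+2k\|a^s-a^{s+1}\|,$$
where $\|\cdot\|$ is the root mean square.

The differences $a^s-a^{s+1}$ are orthogonal, so their squared norms sum to at most $k^2$. By convexity of the exponential and Cauchy–Schwarz, the quantity in the lemma is at most $1/e+k/b+2k^2/\sqrt S$. Take $b$ and $S$ large. ∎

### 3.2 The instance

Let $n\to\infty$ with $k$ and $\delta$ fixed. In the arguments of this section, $o(1)$ refers to this limit. Put $n_j=n^{4^{L-j}}$ and $R=n_1^7$, and let $R'$ be sufficiently large in terms of $R$.

The ground set is $[R]^k\times[R']$. Thus an element is one of $R'$ copies of a tuple of $k$ *labels*. Matroid $i$ allows at most one element with any given $i$-th label.

We generate the elements of positive weight at random, making all choices independently. An element of *layer* $j$ has weight $1/n_j$, and its copy number is uniform.

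- For each $j\in[L]$ and $i\in[k]$, create $n_j^3$ *sockets* of type $(j,i)$. Each has a uniform label in $[R]$.
- A socket of type $(j,i)$ has at most one *guard*. With probability $(1-\delta)P(j,\ell)$ it has a guard of layer $\ell$. The guard's $i$-th label is that of the socket. For each $i'\ne i$, the guard draws a uniform socket of type $(\ell,i')$ and takes its label.
- Layer $j$ has a Poisson number of *roots*, with mean $n_j$. For each $i$, a root draws a uniform socket of type $(j,i)$ and takes its label.

The guards *of a root* are the guards of the sockets it drew. Each of them conflicts with that root. All guards together weigh at most $\sum_{j\ge2}kn_j^3/n_{j-1}=o(1)$.

Call the instance *good* if all socket labels are distinct, no socket is drawn twice, and each layer $j$ has between $(1-\delta)n_j$ and $2n_j$ roots. With probability $1-o(1)$ there are at most $3n_j$ draws of each type $(j,i)$. By the birthday bound, the instance is then good with probability $1-o(1)$.

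In a good instance the generated tuples are distinct, and the roots form a feasible set. Hence $(1-\delta)L\le\mathrm{OPT}\le 2L+o(1)$, and the valuation is $2$-bounded.

### 3.3 What the sample reveals

Fix the random bits of the algorithm, and put $\varepsilon=1-m/|U|$. A socket is *visible* if it has a sampled guard, and *hidden* otherwise. Define
$$\rho_j=1-(1-\delta)(1-\varepsilon)\sum_\ell P(j,\ell)\ \ge\delta,\qquad \gamma_{j\ell}=\frac{\varepsilon(1-\delta)P(j,\ell)}{\rho_j}.$$

The *profile* of a generated element records its layer and, in each coordinate, its label and whether the corresponding socket is visible or hidden.

Let $\pi_j$ be the following product distribution on profiles of layer $j$. With probability $\rho_j$, coordinate $i$ is hidden and has a uniform label. Otherwise it is visible and has the label of a uniform visible socket of type $(j,i)$, or an arbitrary label if there is none.

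The *ideal experiment* generates late roots and their late guards as follows.

- Independently for each profile $x$ of each layer $j$, the number of late roots with profile $x$ is Poisson with mean $\varepsilon n_j\pi_j(x)$.
- Independently at each hidden coordinate $i$ of each such root, there is at most one late guard. It has layer $\ell$ with probability $\gamma_{j\ell}$. Its profile is drawn from $\pi_\ell$ conditioned on coordinate $i$ being $x_i$.

**Lemma 2.** *Up to an event of probability $o(1)$, uniformly in $m$, the real experiment can be coupled with the following one. First draw data $\mathcal G$ that determine the sample and its weights, the distributions $\pi_j$, and the copy of each tuple that a late generated element would use. Then, given $\mathcal G$, run the ideal experiment.*

*Proof.* Draw the sampled subset of $U$ first. For each tuple, the fraction of late copies has mean $\varepsilon$ and variance at most $1/R'$. As $R'$ is large, we may assume at a cost of $o(1)$ that each generated element is late independently with probability exactly $\varepsilon$.

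Designate in advance one uniform sampled copy and one uniform late copy of each tuple, and let generated elements use these. This changes nothing when their tuples are distinct.

Let $\mathcal G$ consist of the sampled subset, the designated copies, the visible sockets with their labels, and the sampled generated elements with the sockets they drew. Given $\mathcal G$, the numbers of late roots are independent Poisson variables with means $\varepsilon n_j$. The hidden sockets not yet drawn are independent. Each has a uniform label and, if its type is $(j,i)$, a late guard of layer $\ell$ with probability $\gamma_{j\ell}$.

Now expose the draws of the late roots and of their late guards. There are only two differences from the ideal experiment. A socket may be drawn twice, which has probability $o(1)$. Also, the hidden fraction of type $(j,i)$ is not exactly $\rho_j$. Its expected deviation is at most $n_j^{-3/2}$, which costs $o(1)$ over $3n_j$ draws. ∎

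### 3.4 The adversary

A *filter* $Q$ consists of a set $Q_j$ of profiles for each layer $j$. For a profile $x$ of layer $j$, define
$$Y_Q(x)=\sum_{i:\ x_i\text{ hidden}}\ \sum_{\ell<j}\gamma_{j\ell}\,\pi_\ell(Q_\ell\mid x_i),$$
where the conditioning fixes coordinate $i$ to be $x_i$. This is the expected number of late guards of $x$ that pass the filter. Put
$$\Psi(Q)=\varepsilon\sum_j\mathbb E_{x\sim\pi_j}\big[\mathbf 1_{x\in Q_j}\,e^{-Y_Q(x)}\big].$$

At any moment, call a profile *wanted* if the algorithm would accept the corresponding element if it arrived next. On impossible histories, define this arbitrarily. The adversary examines every profile once, by repeating the following steps.

1. If some unexamined profile is not wanted, examine it. If a late root has this profile, present that root. It is rejected.
2. Otherwise, examine an unexamined profile of the highest remaining layer. If a late root has this profile, there are two cases.
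   - The root has a late guard whose profile is unexamined. Present that guard and then the root. The guard is wanted, so the root is blocked.
   - It has no such guard. Present the root and call it *successful*.

Profiles are chosen by a fixed rule. If several roots share a profile, only the first is used. All remaining elements are presented at the end. In a good instance, every accepted root is successful.

**Lemma 3.** *In the ideal experiment, given $\mathcal G$, the expected weight of the successful roots is at most $\max_Q\Psi(Q)$.*

*Proof.* Let $Q$ be the random filter of all profiles examined in step 2. Consider the moment when a profile $x$ of layer $j$ is chosen in that step, and let $E$ be the filter of unexamined profiles.

The history depends only on roots with examined profiles and on their guards. Hence the conditional probability that $x$ yields a successful root is at most $\varepsilon n_j\pi_j(x)e^{-Y_E(x)}$.

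Lower layers enter $Q$ only later, so $Q_\ell\subseteq E_\ell$ for all $\ell<j$. Therefore $Y_E(x)\ge Y_Q(x)$. Multiplying by the weight $1/n_j$ and summing over the steps gives at most $\mathbb E\,\Psi(Q)$. ∎

**Lemma 4.** *Every filter satisfies $\Psi(Q)\le(1/e+O(\delta))L/k$.*

*Proof.* Put $\alpha_\ell=\pi_\ell(Q_\ell)$ and $a_\ell=\varepsilon k\alpha_\ell\in[0,k]$. Fix $j$ and let $b=(Pa)_j$. Under $\pi_j$, the variable $Y=Y_Q(x)$ is a sum of independent non-negative terms $y_1,\dots,y_k$, one for each coordinate.

We first bound its mean. Let $h$ count the hidden coordinates of a profile. By the Chernoff bound, $\pi_\ell(h<(1-\delta)\rho_\ell k)\le e^{-\delta^3k/2}$. Thus
$$\mathbb EY=\varepsilon(1-\delta)\sum_\ell P(j,\ell)\frac{\mathbb E_{\pi_\ell}[h\mathbf 1_{Q_\ell}]}{\rho_\ell}\ge(1-\delta)^2b-ke^{-\delta^3k/2}.\tag{1}$$

Next we bound the second moments. Under the product measure $\pi_\ell$, the functions $\pi_\ell(Q_\ell\mid x_i)-\alpha_\ell$ are projections of $\mathbf 1_{Q_\ell}$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $\alpha_\ell$.

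Let $g_\ell(i,v)$ be the probability of $Q_\ell$ given that coordinate $i$ is hidden with label $v$. Since $\rho_\ell\ge\delta$, for uniform $v$ we have
$$\|g_\ell\|^2:=\sum_i\mathbb E_v\,g_\ell(i,v)^2\le(\alpha_\ell+k\alpha_\ell^2)/\delta .$$
Let $\bar\alpha=(P\alpha)_j$. The triangle inequality and concavity of the square root give
$$\sum_i\mathbb Ey_i^2=\rho_j\Big\|\sum_\ell\gamma_{j\ell}g_\ell\Big\|^2\le\frac{\varepsilon^2}{\delta^2}\big(\sqrt{\bar\alpha}+\sqrt k\,\bar\alpha\big)^2\le\frac{2(b+b^2)}{\delta^2k}.\tag{2}$$

For independent non-negative terms, $\Pr[Y\le\mathbb EY-t]\le\exp\big(-t^2/(2\sum_i\mathbb Ey_i^2)\big)$ [15]. If $b\ge\delta$, then (1) gives $\mathbb EY\ge(1-2\delta)b$ for large $k$, and (2) gives
$$\Pr[Y\le(1-3\delta)b]\le e^{-\delta^5k/8}.$$
It follows that
$$\varepsilon\,\mathbb E\big[\mathbf 1_{Q_j}e^{-Y}\big]\le\frac{a_j}{k}\,e^{\delta-(1-3\delta)b}+e^{-\delta^5k/8}.$$
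This inequality is trivial when $b<\delta$. Sum it over $j$ and apply Lemma 1 to $(1-3\delta)a$. ∎

We now average over the random bits and over good instances. The guards and the failure of the coupling contribute $o(1)$. By Lemmas 2–4, some good instance gives the algorithm expected value at most $(1/e+O(\delta))L/k$ in its worst order. Its optimum is at least $(1-\delta)L$. Since $\delta$ is arbitrary, we obtain our main result.

**Theorem 5.** *As $k\to\infty$, every order-robust algorithm has ratio at least $(e-o(1))k$. This holds even for $2$-bounded linear valuations on the intersection of $k$ unit-capacity partition matroids.*

## 4 A matching algorithm for bounded valuations

### 4.1 A stochastic process

We keep the sets $M$ and $N$ of [13], but replace the greedy test by the prefix test of Kesselheim et al. [10, 11].

A *rule* $K$ assigns a subset $K(G)\subseteq G$ to every set $G$. It may attach a numerical *tag* to each member. The sets $\Gamma$ and the functions below may depend on the tags.

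Fix $\delta\in(0,1)$. Independently, each element $x$ receives a uniform time $t_x\in[0,1]$ and a coin that shows tails with probability $\delta$. These times are unrelated to the arrival order. Let $H_t$ be the set of heads with time less than $t$.

We call $x$ a *candidate* if $t_x\ge1-\delta$ and $x\in K(H_{t_x}+x)$. It keeps the tag it receives in this test. Let $M$ be the set of head candidates and $N$ the set of tail candidates. If the heads are the sample, membership in $N$ can be tested on arrival.

**Lemma 6.**

*(a) For every linear function $g$,*
$$\mathbb Eg(N)=\frac{\delta}{1-\delta}\int_{1-\delta}^1\mathbb Eg(K(H_t))\,\frac{dt}t .$$

*(b) If a valuation $\phi$ satisfies $\mathbb E\phi(K(H_t))\ge a$ for all $t\ge1-\delta$, then $\mathbb E\phi(N)\ge\delta^2a$.*

*(c) Suppose $|K(G)\cap\Gamma|\le c$ for all $G$. Then for all integers $d,h\ge1$,*
$$\Pr[|N\cap\Gamma|\ge d]\le\Pr[(M\cup N)\cap\Gamma\neq\emptyset]\Big(\Pr\big[\mathrm{Poi}(c\ln\tfrac1{1-\delta})\ge h\big]+\Pr[\mathrm{Bin}(d+h,\delta)\ge d]\Big).$$

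*Proof.* (a) Given $t_x=t$, the set $H_t+x$ is distributed as $H_t$ conditioned on $x\in H_t$. That event has probability $(1-\delta)t$. Sum over $x$ and integrate.

(b) We argue backwards in time, as in [11]. Let $M_t$ be the part of $M$ after time $t$, and let $v(t)=\mathbb E\phi(M_t)$. The set $M_t$ depends on the earlier heads only through the set they form. So the calculation in (a) gives
$$-v'(t)=\frac1t\,\mathbb E\sum_{x\in K(H_t)}\phi_{M_t}(x)\ge\frac{a-v(t)}t .$$
Hence $(a-v(t))/t$ is non-decreasing. Since $v(1)=0$, we get $\mathbb E\phi(M)\ge\delta a$.

Now expose the coins forwards in time. Let $N_x$ be the part of $N$ before $x$. Neither $N_x$ nor the candidacy and tag of $x$ depend on its own coin. Therefore
$$\mathbb E\phi(N)=\delta\,\mathbb E\sum_{x\in M\cup N}\phi_{N_x}(x)\ge\delta\,\mathbb E\phi(M\cup N)\ge\delta^2a .$$

(c) Reveal the sets $H_t$ backwards in time. Each member leaves at rate $1/t$, so members of $M\cap\Gamma$ appear at rate at most $c/t$. After the first one appears, the number of further ones is dominated by the stated Poisson variable. This handles the event $|M\cap\Gamma|>h$.

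Outside that event, $|N\cap\Gamma|\ge d$ forces at least $d$ tails among the first $d+h$ coins of candidates in $\Gamma$, read forwards. We pad this sequence with fresh coins if necessary. Given that a first such candidate exists, these coins are independent with tail probability $\delta$. ∎

Suppose $\delta\le1/100$. In (c), take $h=\lceil(1+3\delta)\delta c\rceil$ and $d=\lceil(1+8\delta)\delta^2c\rceil$. For large $c$, the two means are at most $(1+2\delta)\delta c$ and $(1+5\delta)\delta^2c$. By Chernoff bounds, there is $\kappa=\kappa(\delta)>0$ such that, for all large $c$,
$$\Pr\big[|N\cap\Gamma|>(1+8\delta)\delta^2c\big]\le e^{-\kappa c}.\tag{3}$$

### 4.2 The algorithm

The algorithm has parameters $\delta\le1/100$ and an integer $\tau\ge1$. Put $D=\delta^2k\tau$. All times and coins are attached to the elements in advance.

> **SELECT$(\delta,\tau)$**
> 1. Let $K(G)$ maximize $f^\tau$ over the $\tau$-feasible subsets of $G$.
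> 2. Run the process above, with the heads as the sample.
> 3. Make each member of $N$ *active* independently with probability $1/D$.
> 4. Accept each active element if doing so keeps the solution feasible.

**Pruning.** As in [13], let $S$ consist of the active elements that lie in no constraint violated by the active set. Then $S\subseteq\mathrm{ALG}$ in every order.

**Proposition 7.** *There are $\eta>0$ and $k_0$, depending only on $\delta$, such that for $k\ge k_0$ and every $\tau$-feasible set $A$,*
$$\mathbb Ef(S)\ge\frac{1-O(\delta)}{ek}\,f^\tau(A)-e^{-\eta k}\sum_xf(\{x\}).$$

*Proof.* Fix an element $x$. Let $\Gamma_\mu$ be the union of its constraints of capacity $\mu$. Let $\Gamma'_\mu$ be the set of elements lying in more than $1/\delta$ of them. Call $x$ *uncrowded* if, for every $\mu$ and every such constraint $B$,
$$|N\cap\Gamma_\mu|\le(1+8\delta)D\mu,\qquad|N\cap\Gamma'_\mu|\le2\delta D\mu,\qquad|N\cap B|\le2\delta^2D\mu .$$
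For large $k$, inequality (3) applies to these sets with $c=k\tau\mu$, $c=\delta k\tau\mu$ and $c=\delta^2k\tau\mu$, respectively. So $x$ is crowded with probability at most $\sum_\mu(k+2)e^{-\kappa\delta^2k\mu}\le e^{-\eta k}$.

Now fix $N$, and suppose that $x$ is active and uncrowded. No other element of $\Gamma_1$ is active with probability at least $(1-1/D)^{(1+8\delta)D}\ge e^{-1-9\delta}$.

For $\mu\ge2$, put $r=\lceil\mu/2\rceil$ and $s=\lfloor\mu/2\rfloor+1\ge2$. If a constraint $B\ni x$ of capacity $\mu$ is violated, then one of the following occurs.

- At least $r$ other elements of $\Gamma'_\mu$ are active. This has probability at most $(2\delta\mu)^r/r!\le(4e\delta)^r$.
- At least $s$ other elements of $B\setminus\Gamma'_\mu$ are active. The numbers $z_B=|N\cap B\setminus\Gamma'_\mu|/D$ are at most $2\delta^2\mu$ and sum to at most $2\mu/\delta$. So this happens for some $B$ with probability at most $\sum_Bz_B^s/s!\le(4e)^s\delta^{2s-3}$.

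These bounds sum to $O(\delta)$ over $\mu\ge2$. Thus $x\in S$ with conditional probability at least $\beta=(1-O(\delta))/e$.

Order $N$ arbitrarily. Let $m_x\le f(\{x\})$ be the expected marginal of $x$ over an independent $1/\tau$-sample of its predecessors. Then $\sum_{x\in N}m_x=\tau f^\tau(N)$.

By submodularity, $f(S)$ is at least the sum over $x\in S$ of the marginal of $x$ over its active predecessors. Given that $x$ is active, this marginal and the indicator of $x\in S$ are both non-increasing in the other activations. By Harris's inequality they are non-negatively correlated. Since $1/D\le1/\tau$,
$$\mathbb E[f(S)\mid N]\ge\frac\beta D\sum_{x\in N\text{ uncrowded}}m_x\ge\frac{\beta}{\delta^2k}f^\tau(N)-\sum_{x\text{ crowded}}f(\{x\}).$$

Finally, $\mathbb Ef^\tau(K(H_t))\ge\mathbb Ef^\tau(A\cap H_t)\ge(1-\delta)^2f^\tau(A)$ for $t\ge1-\delta$. Lemma 6(b) completes the proof. ∎

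Take $\tau=1$, let $A$ be optimal, and let $\delta$ tend to zero slowly as $k$ grows. Together with Theorem 5, this gives the exact leading constant.

**Theorem 8.** *Let $\Delta=\Delta(k)\ge2$ satisfy $\ln\Delta=o(k)$. The optimal order-robust ratio for $\Delta$-bounded monotone submodular valuations on $k$ laminar matroids is $(e+o(1))k$.*

## 5 General valuations

We remove boundedness by running the process of Section 4.1 once more, as a preprocessing step. Its tags will serve as caps on the singleton values.

For a finite set $A$ of tagged elements $(x,z)$ with $z\ge0$, let $z(A)$ be the sum of the tags. Define
$$\hat f(A)=\min_{C\subseteq U}\Big(f(C)+\sum_{(x,z)\in A,\ x\notin C}z\Big).$$
This is the convolution of a monotone submodular function with a non-negative linear one, so it is monotone and submodular [12]. It is at most $z(A)$, and at most the $f$-value of the underlying elements. Evaluating it needs queries only on those elements.

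Call $A$ *tight* if its underlying elements are distinct, they form a feasible set, and $\hat f(A)=z(A)$. Subsets of tight sets are tight.

Let $K(G)$ be a union of $k$ tight sets on disjoint subsets of $G$, chosen to maximize the total tag $W(G)$. The function $W$ is monotone and subadditive, and $W\le k\cdot\mathrm{OPT}$.

Run the process with this rule and $\delta=1/2$, obtaining a tagged set $N$. Put $\omega=\mathbb EW(H_{1/2})/k$. For $1/2\le t\le1$, monotonicity, subadditivity and Lemma 6(a) give
$$\omega\le\mathbb EW(H_t)/k\le2\omega,\qquad\mathbb Ez(N)\le k\cdot\mathrm{OPT}.\tag{4}$$

**Lemma 9.** *The set $N$ has a feasible subset $A_1$ with $\mathbb E\hat f(A_1)\ge\mathrm{OPT}/4-2\omega$.*

*Proof.* Order an optimal set $O$. Let $u(x)$ be the marginal of $x\in O$ over its predecessors, and let $u=0$ outside $O$. Then $u(O)=\mathrm{OPT}$, and $u(C)\le f(C)$ for all $C$. Define the linear function $g(x,z)=\min(z,u(x))$.

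Let $O'$ consist of those $x\in O\cap G$ for which $u(x)$ exceeds the tag of $x$ in $K(G)$. A missing tag counts as zero. Delete the lightest of the $k$ tight sets, remove $O'$ from the others, and add $O'$ with tags $u$ as a new tight set. The total tag cannot increase, so
$$g(K(G))\ge u(G)-W(G)/k .$$

Let $A_1$ be the part of $N$ in $O$. The definition of $\hat f$ gives $\hat f(A_1)\ge g(N)$. By Lemma 6(a) and (4),
$$\mathbb Eg(N)\ge\int_{1/2}^1\Big(\frac t2\,\mathrm{OPT}-2\omega\Big)\frac{dt}t\ge\frac{\mathrm{OPT}}4-2\omega .\qquad∎$$

**Lemma 10.** *The set $N$ has an $8k$-feasible subset $A_2$ with $\mathbb E\hat f^{8k}(A_2)\ge\omega/64-o(1)\,\mathrm{OPT}$, as $k\to\infty$.*

*Proof.* Let $Z$ be an independent $1/k$-sample of $K(G)$. Each of the $k$ tight sets $A$ satisfies
$$z(A)\le\mathbb E\hat f(Z)+\sum_{x\in A}\mathbb E\hat f_Z(x).$$
Bounding each marginal by the marginal over the predecessors in $Z$ gives $\sum_{x\in K(G)}\mathbb E\hat f_Z(x)\le k\,\mathbb E\hat f(Z)$. Hence $W(G)\le2k\hat f^k(K(G))$. By (4) and Lemma 6(b), $\mathbb E\hat f^k(N)\ge\omega/8$.

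Delete $(x,z)$ if some constraint $B\ni x$ contains more than $8k\mu(B)$ members of $N$ with tag at least $z$. The remaining set $A_2$ is $8k$-feasible, as we see by considering its smallest tag in each constraint.

Let $Y_{B,\theta}$ count the members of $N$ in $B$ with tag at least $\theta$. Then
$$z(N\setminus A_2)\le\sum_B\int_0^\infty Y_{B,\theta}\,\mathbf 1[Y_{B,\theta}>8k\mu(B)]\,d\theta .$$
Apply Lemma 6(c) with $c=k\mu(B)$, $d>8c$ and $h=\lceil d/3\rceil$. The first factor is at most $2\,\mathbb EY_{B,\theta}$, because the coins are fair. Both terms of the second factor are $e^{-\Omega(d)}$.

Summing over $d$, the expected integrand is at most $e^{-\Omega(k\mu(B))}\mathbb EY_{B,\theta}$ for large $k$. Each element lies in at most $k$ constraints of each capacity. So (4) gives
$$\mathbb Ez(N\setminus A_2)\le k\,e^{-\Omega(k)}\,\mathbb Ez(N)=o(1)\,\mathrm{OPT}.$$
To finish, note that $8\hat f^{8k}(A_2)\ge\hat f^k(A_2)\ge\hat f^k(N)-z(N\setminus A_2)$. ∎

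The algorithm chooses $\tau\in\{1,8k\}$ uniformly. It then runs SELECT$(\delta,\tau)$, with fresh randomness, on the ground set $N$ with valuation $\hat f$. Here $\delta$ is a constant for which the coefficient in Proposition 7 is at least $1/(3k)$.

The sample consists of the elements with a head in either process, so it contains each element independently with probability $1-\delta/2$. Both tests for a late element use only that element and the sample.

Condition on the first process and apply Proposition 7. By (4), the expected value in the worst order is at least
$$\frac1{6k}\Big(\mathbb E\hat f(A_1)+\mathbb E\hat f^{8k}(A_2)\Big)-ke^{-\eta k}\,\mathrm{OPT}.$$
Use Lemma 9 if $\omega\le\mathrm{OPT}/9$, and Lemma 10 otherwise. In both cases the value is $\Omega(\mathrm{OPT}/k)$ for large $k$. Smaller $k$ are handled by adding matroids with no constraints.

**Theorem 11.** *The optimal order-robust ratio for monotone submodular valuations on the intersection of $k$ laminar matroids is $\Theta(k)$.*

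## 6 The simulated greedy algorithm

We return to the algorithm of [13], with a fixed sampling probability $p\in(0,1)$. Write $q=1-p$.

**Proposition 12.** *For every $p$ and $k\ge2$, the order-robust ratio of simulated greedy is at least $\lfloor k/2\rfloor^2$, even for linear valuations on $k$ partition matroids.*

*Proof.* Let $h=\lfloor k/2\rfloor$. Take elements $o_1,\dots,o_h$ of weight $1$, decoys $d_1,\dots,d_r$ of decreasing weights just above $1$, and elements $a_{ji}$ of negligible weight. For $i\le h$, matroid $i$ has the part $\{o_i,d_1,\dots,d_r\}$, and matroid $h+i$ has the parts $\{d_j,a_{ji}\}$. All capacities are $1$, so $\mathrm{OPT}\ge h$.

Present the late elements $a_{ji}$ first. Then $d_j$ is accepted only if $d_1,\dots,d_j$ are late and $a_{j1},\dots,a_{jh}$ are sampled. An element $o_i$ is accepted only if all decoys are late. As $r\to\infty$ and the small weights vanish, the expected value is at most $\sum_{j\ge1}q^jp^h=qp^{h-1}\le1/h$. ∎

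For one matroid we use the ballot theorem [17]. If $G_1,G_2,\dots$ are i.i.d. non-negative integers with mean $\lambda$, then
$$\Pr[G_1+\dots+G_i<i\text{ for all }i\ge1]=(1-\lambda)_+ .$$
Nested examples like the one below also appear in lower bounds for non-adaptive prophet inequalities [9, 18].

**Theorem 13.** *For linear valuations on one laminar matroid, the fraction of the optimum that simulated greedy guarantees is exactly $q(1-q/p)_+$ in the worst order, and exactly $q\int_0^1(1-uq/p)_+\,du$ in random order. The best ratios are $3+2\sqrt2$, at $p=1/\sqrt2$, and $2+\sqrt3$, at $p=1/\sqrt3$, respectively.*

*Proof.* We use the simulation of [13]. Scan the elements by decreasing weight, with ties broken consistently. An element that can be added to $M$ goes to $M$ with probability $p$, and to $N$ otherwise. An element $o$ of the greedy optimum enters $N$ with probability $q$. Condition on this event.

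The constraints containing $o$ form a chain. Give every other element in their union a *deadline*, equal to the capacity of the smallest chain member containing it. When its coin is needed, assign it to the largest empty slot in $\{1,2,\dots\}$ not exceeding its deadline. It fills that slot if it enters $M$.

Such a slot exists. Otherwise, let $r+1$ be the first empty slot. The current element and the occupants of slots $1,\dots,r$ all have deadlines at most $r$. This contradicts their independence.

Give each slot $i$ its own sequence of coins, and let $G_i$ count the tails before the first head. These variables are i.i.d. with mean $q/p$. A chain member of capacity $\mu$ contains at most $G_1+\dots+G_\mu$ elements of $N-o$. By the ballot theorem, $o$ is accepted in every order with probability at least $(1-q/p)_+$.

In random order, give the late elements uniform arrival times and condition on the time $u$ of $o$. Keeping only earlier elements thins each $G_i$ to mean $uq/p$. This gives the second formula as a guarantee.

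For tightness, take $B_1\subset\dots\subset B_r$ with $\mu(B_i)=i$ and $B_0=\emptyset$. Put one heavy element $o$ in $B_1$. Fill each $B_i\setminus B_{i-1}$ with many elements of negligible weight, the inner ones being heavier.

Given that $o$ is late, the numbers of other candidates in these sets converge to independent copies of $G_1$ as the sets grow. Suppose that some $B_i$ contains at least $i$ candidates arriving before $o$. For the least such $i$ they span $B_i$, so $o$ is rejected. Letting $r\to\infty$ attains both formulas, with $o$ presented last for the first.

For $p\ge1/2$ the formulas equal $3-2p-1/p$ and $(4-3p-1/p)/2$. For $p<1/2$ they equal $0$ and $p/2$. Maximizing gives the stated ratios. ∎

## 7 Conclusion

In this paper, we showed that the quadratic guarantee of Ma, Tang and Wang can be improved to a linear one without losing order-robustness, and that no such guarantee beats $(e-o(1))k$. The constant $e$ is exact for $2^{o(k)}$-bounded valuations.

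We have not determined the leading constant for unrestricted valuations. Our algorithms also solve offline problems exactly, and it would be useful to match their ratios in polynomial time. Finally, our adversary uses the random bits of the algorithm. We do not know whether a linear lower bound holds when it sees only the valuation and the sample.
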